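\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent{Proof.}\quad}
\newcommand{\fproof}{\hfill$\square$\bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tp}{^{\top}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{problem}[definition]{Problem}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{remark}[definition]{\it Remark}
\numberwithin{equation}{section}

\begin{document}
\title{The optimal inside information for linear control systems with delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{MSC(2020):} 93E20; 34K50; 60H30; 94A34; 93B11.

\paragraph{Keywords:} Stochastic delay equation, optimal insider control, information drift, value of information, rational approximation, rate distortion with feed-forward, optimal harvesting.

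\begin{abstract}
We find the best inside information of a given size for controlling a linear delay equation with additive Brownian noise and quadratic cost. The system is assumed to be stable, or stabilizable with a positive definite state cost. The controller sees the past of the noise and may choose any further information, Gaussian or not, of at most $R$ nats per unit time.
\vskip 0.2cm
We prove that the optimal cost per unit time is a constant plus the squared $L^2$ distance from an explicit kernel to the functions $Le^{As}M$, where $A$ is a stable matrix of any size with $-\tr A\le R$. On finite horizons the formula gives the total cost up to a bounded error. When $R$ and this distance are positive, finitely many Wiener integrals are optimal, although the system is infinite dimensional, and the optimal information drift is asymptotically unique.
\vskip 0.2cm
We apply the results to two scalar harvesting models. In these models, once there is a delay, no finite rate is as good as unlimited information. In the model with delayed control, one finite rate makes up for the loss caused by a delay of any length.
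\end{abstract}

\section{Introduction}

The controller of a system with delay has to act before the consequences of her action unfold, so she has a particular use for information about the future. Draouil and {\O}ksendal \cite{DO} proved maximum principles for a controller who learns a random variable $Z$ at time $0$, and asked how inside information and delay interact in their effect on performance. In their paper the variable $Z$ is prescribed. The same is true in the insider trading papers \cite{PK,AIS} and in recent work on linear-quadratic insider control \cite{YS}. To obtain an answer that depends on the system alone, we fix the \emph{amount} of information and optimize over $Z$.

The closest earlier work that we know is in discrete time. Weissman and Merhav \cite{WM} found the best one-step prediction that a message of given rate allows, for sources with independent innovations. This is now called source coding with feed-forward, and Pradhan \cite{Pr} gave a linear scheme for it in the Gaussian case. For longer delays, Venkataramanan and Pradhan \cite{VP} expressed the optimum as a limit of optimization problems of growing dimension. Chahrour and Jurado \cite{CJ} let an economic agent choose her foresight under an information constraint and solved a consumption model. In rate-constrained control \cite{TEM,KH} the constraint is on information about the past, which is free here. Our paper adds to this work in three ways:
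\begin{itemize}
\item We give the exact value for linear-quadratic systems of any dimension, with point or distributed delays in the state and in the control.
\item Our lower bound covers all inside information. It may be non-Gaussian, and it may arrive gradually.
\item We show that a finite dimensional Gaussian vector is optimal even though the transfer functions are irrational, and we give a necessary and sufficient test that identifies it.
\end{itemize}
The precise setting is as follows.

Let $B$ be an $m$-dimensional Brownian motion with natural filtration $\mathbb F=\{\mathcal F_t\}_{t\ge0}$. The state $X(t)\in\R^n$ and the control $u(t)\in\R^d$ satisfy
\begin{equation}\label{sys}
\begin{cases}
dX(t)=\displaystyle\int_{[0,r]}\big[\nu_1(ds)X(t-s)+\nu_2(ds)u(t-s)\big]\,dt+\sigma\,dB(t),\quad 0\le t\le T,\\[1mm]
X(t)=\xi(t),\quad u(t)=0,\quad -r\le t\le0 .
\end{cases}
\end{equation}
Here $r\ge0$ is the delay, $\nu_1,\nu_2$ are finite matrix valued measures, $\sigma$ is a matrix and $\xi$ is deterministic and continuous. For a given matrix $C$ the \emph{cost} is
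\begin{equation}
J_T(u)=\E\Big[\int_0^T\big(|CX(t)|^2+|u(t)|^2\big)dt\Big].
\end{equation}

\begin{assumption}\label{ass}
Either the uncontrolled system is exponentially stable, or $C$ is injective and the system is made exponentially stable by a feedback
\begin{equation}\label{fb}
u(t)=\int_{[0,r]}K_1(ds)X(t-s)+\int_0^rK_2(s)u(t-s)ds,
\end{equation}
where $K_1$ is a finite measure and $K_2$ is bounded.
\end{assumption}

An \emph{inside filtration} is a filtration $\mathbb H\supset\mathbb F$ on $[0,T]$ in which
\begin{equation}\label{drift}
dB(t)=\Phi(t)dt+dW(t),\qquad I_T(\mathbb H):=\tfrac12\E\Big[\int_0^T|\Phi(t)|^2dt\Big]<\infty,
\end{equation}
where $W$ is an $\mathbb H$-Brownian motion and the \emph{information drift} $\Phi$ is $\mathbb H$-progressive. Let $Z$ be any random variable whose mutual information $I(Z;\mathcal F_T)$ is finite. Then the right-continuous version of $\mathcal H_t=\mathcal F_t\vee\sigma(Z)$ is an inside filtration, and $I_T(\mathbb H)=I(Z;\mathcal F_T)$; see \cite{Fo,ADI}. In a complete market driven by $B$, this number is also the insider's additional logarithmic utility \cite{AIS,ADI}. A bound on it is thus a quantitative form of the viability studied in \cite{DO}.

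\begin{problem}\label{prob}
Given $R\ge0$, find
\begin{equation}
\mathcal J_T(R)=\inf\big\{J_T(u):\ I_T(\mathbb H)\le RT,\ u\text{ is $\mathbb H$-progressive}\big\},
\end{equation}
where the infimum is over both $\mathbb H$ and $u$, and find the information that achieves it.
\end{problem}

We write $|\cdot|$ for the Euclidean (Frobenius) norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(dt)$. Functions on $\R_+$ are extended by zero, and $\hat a(p)=\int e^{-pt}a(t)dt$. A function is \emph{decaying} if it is bounded by $ce^{-\kappa|t|}$ for some $c,\kappa>0$. A matrix is \emph{stable} if its eigenvalues have negative real parts.

In \eqref{gdef} below we compute from the system a number $J_\infty\ge0$ and a decaying kernel $g:\R_+\to\R^{d\times m}$. Put
\begin{equation}\label{D}
D(R)=\inf\Big\{\int_0^\infty|g(s)-Le^{As}M|^2ds:\ A\text{ stable},\ -\tr A\le R\Big\}.
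\end{equation}
The infimum is over all $N\ge0$ and all real matrices $L,A,M$ of sizes $d\times N$, $N\times N$ and $N\times m$.

\begin{theorem}\label{main}
Suppose that Assumption \ref{ass} holds.
\begin{enumerate}
\item There is a constant $c$ such that
\begin{equation}\label{value}
\big|\mathcal J_T(R)-T\big(J_\infty+D(R)\big)\big|\le c\quad\text{for all }T>0,\ R\ge0.
\end{equation}
\item Let $R>0$ and $D(R)>0$. Then exactly one function $Le^{As}M$ attains \eqref{D}. For a suitable choice of its matrices, the Gaussian vector
\begin{equation}\label{Z}
Z=\int_0^\infty e^{As}M\,dB(s)\in\R^N
\end{equation}
has $I(Z;\mathcal F_T)=RT$ and allows a cost of at most $T(J_\infty+D(R))+c$, for every $T$. A discrete message of entropy at most $RT+O(1)$ allows the same cost up to $O(1)$.
\item In the situation of 2, let $\Phi$ be the information drift of $Z$. Suppose that $I_T(\mathbb H^T)\le RT$ and that $\mathbb H^T$-progressive controls $u^T$ satisfy $J_T(u^T)/T\to J_\infty+D(R)$. Then the drifts $\Phi^T$ of $\mathbb H^T$ satisfy
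\[
\frac1T\,\E\Big[\int_0^T|\Phi^T(t)-\Phi(t)|^2dt\Big]\to0\quad\text{as }T\to\infty.
\]
\item $D$ is convex and $D(R)\to0$ as $R\to\infty$. It vanishes at some finite $R$ if and only if $\hat g$ is rational.
\end{enumerate}
\end{theorem}

So $J_\infty$ is the cost rate under unlimited information. Without delay $\hat g$ is rational, and a finite rate already achieves $J_\infty$. In the delay models of Section 6 the gap $D(R)$ closes only as a power of $R$.

The remaining sections are arranged as follows:
\begin{itemize}
\item In Section 2 we attach a contractive analytic function to every inside filtration.
\item In Section 3 we use it to turn Problem \ref{prob} into a deterministic convex problem.
\item In Sections 4 and 5 we prove a sufficient and a necessary condition for optimality, and then Theorem \ref{main}.
\item In Section 6 we study harvesting, with delay in the births or in the control.
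\item In Section 7 we study the forecast of a Brownian price across a delay.
\end{itemize}

\section{The information drift}

\subsection{A class of contractive functions}

\begin{definition}
$\mathcal S$ is the set of holomorphic $m\times m$ matrix functions $f$ on $\{\re p>0\}$ which are real on the real axis, have operator norm at most $1$, and for which $x(I-f(x))$ has a finite limit as $x\to+\infty$. The \emph{rate} of $f$ is
\[
\rho(f)=\tfrac12\lim_{x\to\infty}x\tr(I-f(x)).
\]
\end{definition}

The set $\mathcal S$ is convex and $\rho$ is affine. The function $I-f$ has nonnegative Hermitian part. By the Herglotz--Nevanlinna theorem,
\[
f=I-\hat\varphi,\qquad\varphi(t)=\int e^{i\omega t}\mu(d\omega),\quad t\ge0,
\]
for a positive semidefinite matrix measure $\mu$ with $\tr\mu(\R)=2\rho(f)$. The Poisson integral of $\mu$ is $(\hat\varphi+\hat\varphi^*)/2\pi$, which is bounded. Hence
\begin{equation}\label{spec}
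\mu(d\omega)=\frac1{2\pi}(\hat\varphi+\hat\varphi^*)(i\omega)\,d\omega,\qquad\varphi\in L^2,\qquad|\varphi(t)|\le2\rho(f).
\end{equation}
For a decaying $a:\R_+\to\R^{d\times m}$ we define
\begin{equation}\label{star}
(a\star f)(s)=a(s)-\int_0^\infty a(s+t)\varphi(t)dt,\qquad s\ge0.
\end{equation}
This is the restriction to $\R_+$ of the function with Fourier transform $\hat a\bar f$, where the bar denotes entrywise conjugation. Therefore $\|a\star f\|\le\|a\|$ and $(a\star f)\star f'=a\star(ff')$.

\subsection{The covariance of the drift}

Let $\mathbb H$ be an inside filtration, and put $\Phi=0$ outside $[0,T]$.

\begin{lemma}\label{cov}
For every deterministic matrix function $a\in L^2[0,T]$ and almost every $t$,
\begin{equation}\label{key}
\E\Big[\Phi(t)\Big(\int_0^Ta\,dW\Big)\tp\Big]=-\int_0^t\E[\Phi(t)\Phi(s)\tp]\,a(s)\tp ds.
\end{equation}
Moreover, if
\begin{equation}\label{phiH}
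\varphi(t)=\frac1T\int_0^T\E[\Phi(s+t)\Phi(s)\tp]ds,\qquad t\ge0,
\end{equation}
then $f_{\mathbb H}:=I-\hat\varphi$ belongs to $\mathcal S$ and $\rho(f_{\mathbb H})=I_T(\mathbb H)/T$.
\end{lemma}

\dproof A bounded $\mathbb F$-predictable process has integrals of mean zero against both $B$ and $W$. Hence $\E[\Phi(t)|\mathcal F_t]=0$ for almost every $t$. Now write
\[
\int_0^Ta\,dW=\int_t^Ta\,dW+\int_0^ta\,dB-\int_0^ta\Phi\,ds.
\]
The first two terms are orthogonal to $\Phi(t)$, and \eqref{key} follows.

The function $\varphi$ is continuous with compact support, so $f_{\mathbb H}$ is bounded on the right half-plane and $x\hat\varphi(x)\to\varphi(0)$. By \eqref{key},
\[
f_{\mathbb H}(i\omega)=\frac1T\,\E\Big[\int_0^Te^{-i\omega t}dB(t)\Big(\int_0^Te^{-i\omega s}dW(s)\Big)^*\Big].
\]
Both random vectors have covariance $TI$, so this matrix is a contraction. The maximum principle extends the bound to the half-plane.
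\fproof

\subsection{Finite signals and their Donsker delta functional}

\begin{definition}
A \emph{finite signal} of size $N\ge0$ is a pair of real matrices $(A,M)$, of sizes $N\times N$ and $N\times m$, such that $A$ is stable and $A+A\tp+MM\tp=0$.
\end{definition}

For such a pair $-\tr A=\frac12|M|^2$, and
\begin{equation}\label{gram}
\int_0^\infty e^{As}MM\tp e^{A\tp s}ds=\int_0^\infty e^{A\tp s}MM\tp e^{As}ds=I.
\end{equation}
Let $Z$ be given by \eqref{Z}, and put $Z(t)=\int_0^te^{As}M\,dB(s)$. An insider who knows $Z$ can compute
\begin{equation}
x(t):=\int_t^\infty e^{A(s-t)}M\,dB(s)=e^{-At}(Z-Z(t))
\end{equation}
at time $t$. She reads ever finer digits of $Z$ as time passes. This is the mechanism of the Schalkwijk--Kailath code \cite{SK} and of the scheme in \cite{Pr}.

The vector $x(t)$ is standard normal and independent of $\mathcal F_t$. With $R=-\tr A$, the conditional density of $Z$ is therefore
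\[
\E[\delta_Z(z)|\mathcal F_t]=(2\pi)^{-N/2}e^{Rt}\exp\big(-\tfrac12|e^{-At}(z-Z(t))|^2\big).
\]
By Jacod's formula \cite{Ja}, the drift is the $dB$ coefficient of the logarithm of this martingale, evaluated at $z=Z$. Thus
\begin{equation}\label{PhiZ}
\Phi(t)=M\tp x(t),\qquad I(Z;\mathcal F_T)=RT.
\end{equation}
The covariance of this drift is $\varphi(t)=M\tp e^{A\tp t}M$, and we call
\[
f(p)=I-\hat\varphi(p)=I-M\tp(p-A\tp)^{-1}M
\]
the \emph{function of the signal}. For related links between Gaussian enlargements and inner functions see \cite{AW}.

\begin{lemma}\label{sig}
The function $f$ belongs to $\mathcal S$, is unitary on the imaginary axis, and has $\rho(f)=-\tr A$. A product of two such functions is again the function of a finite signal.

Let $g$ be decaying. For $s\ge0$ put
\begin{gather*}
L_s=\int_0^\infty g(s+t)M\tp e^{A\tp t}dt,\qquad L=L_0,\\
h(s)=Le^{As}M,\qquad\psi(s)=M\tp e^{As},\qquad\varepsilon=g\star f.
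\end{gather*}
Then
\begin{gather}
Le^{As}=L_s+(\varepsilon*\psi)(s),\label{Ls}\\
\hat g=\hat h+\hat\varepsilon f\tp,\qquad\|\varepsilon\|=\|g-h\|=\min_{L'}\|g-L'e^{A\,\cdot}M\|.\label{dec}
\end{gather}
\end{lemma}

\dproof The matrix $\Omega=A+\frac12MM\tp$ is skew-symmetric, and
\begin{equation}\label{cayley}
f=(I-\Gamma)(I+\Gamma)^{-1},\qquad\Gamma(p)=\tfrac12M\tp(p+\Omega)^{-1}M.
\end{equation}
The matrix $\Gamma+\Gamma^*$ is nonnegative for $\re p>0$ and vanishes on the axis away from the poles. Also $\rho(f)=\frac12\tr\varphi(0)=-\tr A$. This proves the first statement. If $f_1$ is the function of $(A_1,M_1)$, block inversion shows that $ff_1$ is the function of
\[
\left(\begin{pmatrix}A&0\\-M_1M\tp&A_1\end{pmatrix},\begin{pmatrix}M\\M_1\end{pmatrix}\right).
\]
Next, $\varepsilon(s)=g(s)-L_sM$, so
\[
\tfrac{d}{ds}L_s=-g(s)M\tp-L_sA\tp=L_sA-\varepsilon(s)M\tp.
\]
Solving this equation gives \eqref{Ls}. Multiplying \eqref{Ls} by $M$ gives $\hat g=\hat h+\hat\varepsilon f\tp$, and hence $\|g-h\|=\|\varepsilon\|$. Finally, the rows of $e^{As}M$ are orthonormal in $L^2$ by \eqref{gram}, so $L$ is the best coefficient.
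\fproof

Any pair $(A,M)$ with $A$ stable can be reduced to a finite signal. We first restrict to the smallest $A$-invariant subspace containing the columns of $M$, which does not increase the size or $-\tr A$. We then change basis so that the first integral in \eqref{gram} equals $I$. Neither step changes the set of functions $Le^{As}M$. Therefore
\begin{align}
D(R)&=\inf\{\|g\star f\|^2:\ f\text{ is the function of a finite signal},\ \rho(f)\le R\}\nonumber\\
&\ge D_*(R):=\inf\{\|g\star f\|^2:\ f\in\mathcal S,\ \rho(f)\le R\}.\label{Dstar}
\end{align}
The function $D_*$ is convex and nonincreasing, and $D_*(0)=\|g\|^2$. It is continuous at $0$ by \eqref{spec}. Taking $f(p)=\frac p{p+b}I$ with $b\to\infty$ shows that $D_*(R)\to0$ as $R\to\infty$.

\section{Transforming the insider control problem to a deterministic problem}

\subsection{From control to forecasting}

The first step is a Wiener--Hopf completion of squares. Write $u$ as the right hand side of \eqref{fb} plus a new control $u'$. In the stable case take $K_1=K_2=0$. By exponential stability the output $y=(CX,u)$ has the form
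\[
y(t)=y_0(t)+(P*u')(t)+\int_0^tQ(t-s)dB(s),\qquad P=\binom0I\delta_0+P_1,
\]
where $y_0,P_1,Q$ are decaying functions on $\R_+$.

In both cases of Assumption \ref{ass} we can recover $u'$ from $y$. Namely, $u'=K*y$ plus a bounded deterministic function supported in $[0,r]$, where $K$ is a finite measure on $[0,r]$. In particular $\hat K\hat P=I$. So on the imaginary axis $\hat P^*\hat P=I+\hat\pi$ is uniformly positive definite, with $\pi$ decaying.

By the factorization theorem of Gohberg and Krein \cite{GK},
\[
\hat P^*\hat P=\hat w^*\hat w,
\]
where $w$ and its convolution inverse $w^{-1}$ are real and belong to $I\delta_0+L^1(\R_+)$. Their densities are decaying. To see this, write $\check a(t)=a(-t)\tp$. Wiener's lemma with a small exponential weight gives $(I+\hat\pi)^{-1}=I+\hat\pi_1$ with $\pi_1$ decaying. Then $w=\check w^{-1}*(I\delta_0+\pi)$ and $w^{-1}=(I\delta_0+\pi_1)*\check w$, where $\check w^{\pm1}$ are finite measures on $(-\infty,0]$.

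Convolution with $\Theta:=P*w^{-1}$ is an isometry of $L^2$. We define
\begin{equation}\label{gdef}
k=\check\Theta*Q,\qquad g(s)=k(-s)\quad(s\ge0),\qquad J_\infty=\|Q\|^2-\|k\|^2.
\end{equation}
We also put $v=w*u'$ and
\[
V(t)=-v(t)-(\check\Theta*y_0)(t)-\int_0^tk(t-s)dB(s),\qquad Y^\tau(t)=\int_0^\tau g(s-t)dB(s).
\]
The maps $u\mapsto u'\mapsto v\mapsto V$ are causal and have causal inverses. Hence, for every $\mathbb H$, the map $u\mapsto V$ is a bijection of the square integrable $\mathbb H$-progressive processes. The next lemma says that choosing a control amounts to choosing a forecast $V$ of $Y^T$.

\begin{lemma}\label{red}
There are $c,\kappa>0$, independent of $u$, $\mathbb H$ and $T$, such that for $0\le\tau\le T$
\begin{align}
J_\tau(u)-c&\le\tau J_\infty+\E\Big[\int_0^\tau|Y^\tau-V|^2dt\Big]\nonumber\\
&\le J_\tau(u)+c\int_0^\tau e^{-\kappa(\tau-t)}\E[|y(t)|^2]dt+c.\label{sandwich}
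\end{align}
\end{lemma}

\dproof Put $\zeta(t)=y_0(t)+\int_0^\tau Q(t-s)dB(s)$, $v^\tau=v\mathbf 1_{[0,\tau]}$ and $y^\tau=\Theta*v^\tau+\zeta$. By the isometry,
\[
\|y^\tau\|^2=\|v^\tau+\check\Theta*\zeta\|^2+\|\zeta\|^2-\|\check\Theta*\zeta\|^2.
\]
The last two terms together have mean $\tau J_\infty+O(1)$. On $[0,\tau]$ we have $v^\tau+\check\Theta*\zeta=Y^\tau-V$. The rest of the line contributes $O(1)$ to the mean of the first term, because $k$ and $y_0$ are decaying. So the middle expression in \eqref{sandwich} is $\E[\|y^\tau\|^2]+O(1)$.

On $[0,\tau]$ we have $y^\tau=y$, which gives the first inequality. For $t>\tau$, the formula for $u'$ in terms of $y$ gives
\[
|(\Theta*v^\tau)(t)|\le c\int_0^\tau e^{-\kappa(t-s)}|y(s)|ds+ce^{-\kappa t}.
\]
Since also $\E[\int_\tau^\infty|\zeta|^2dt]\le c$, the second inequality follows from the Cauchy--Schwarz inequality.
\fproof

\subsection{A lower bound for arbitrary inside information}

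\begin{lemma}\label{low}
Let $g$ be any decaying kernel, and let $c_g=\int_0^\infty\|g\mathbf 1_{(t,\infty)}\|dt$. For every inside filtration $\mathbb H$ and every square integrable $\mathbb H$-progressive process $V$,
\[
\mathcal E:=\E\Big[\int_0^T|Y^T-V|^2dt\Big]\ge T\|g\star f_{\mathbb H}\|^2-2c_g\|g\|.
\]
\end{lemma}

\dproof Let $\varepsilon=g\star f_{\mathbb H}$, and put $S(t)=\int_0^T\varepsilon(s-t)dW(s)$ for $t\in\R$. By \eqref{drift} and \eqref{key},
\[
\E[Y^T(t)\cdot S(t)]=\int_0^T\tr\Big\{\Big(g(s-t)-\int_s^Tg(s'-t)\E[\Phi(s')\Phi(s)\tp]ds'\Big)\varepsilon(s-t)\tp\Big\}ds.
\]
Integrating over $t\in\R$ and using \eqref{phiH} and \eqref{star}, we get
\[
\int_\R\E[Y^T(t)\cdot S(t)]dt=T\|\varepsilon\|^2.
\]
The integrand vanishes for $t>T$. The times $t<0$ contribute at most $c_g\|\varepsilon\|$. For $0\le t\le T$, the variable $S(t)$ involves only increments of $W$ after $t$, so it is orthogonal to $V(t)$. These times therefore contribute at most $\sqrt{T\mathcal E}\,\|\varepsilon\|$. We conclude that $\sqrt{T\mathcal E}\ge T\|\varepsilon\|-c_g$. Since $\|\varepsilon\|\le\|g\|$, the lemma follows.
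\fproof

\begin{theorem}\label{bounds}
Under Assumption \ref{ass} there is a constant $c$ such that, for all $T>0$ and $R\ge0$,
\[
T(J_\infty+D_*(R))-c\le\mathcal J_T(R)\le T(J_\infty+D(R))+c.
\]
\end{theorem}

\dproof Take a finite signal and the forecast $V(t)=Lx(t)$, with $L$ as in Lemma \ref{sig}. Then
\begin{equation}\label{ach}
\E[|Y^T(t)-Lx(t)|^2]^{1/2}\le\|g-h\|+\|g\mathbf 1_{(T-t,\infty)}\|.
\end{equation}
By Lemma \ref{red} the cost is at most $T(J_\infty+\|g-h\|^2)+c$. The constant does not depend on the signal, since $\|g-h\|\le\|g\|$. Together with \eqref{PhiZ} this gives the upper bound.

For the lower bound, let $I_T(\mathbb H)\le RT$ and put $J_*=J_\infty+D_*$. Apply Lemmas \ref{cov} and \ref{low} on $[0,\tau]$. By convexity, $\tau J_*(RT/\tau)\ge TJ_*(R)-(T-\tau)J_*(0)$. So Lemma \ref{red} gives
\[
J_\tau(u)+c\int_0^\tau e^{-\kappa(\tau-t)}\E[|y(t)|^2]dt\ge TJ_*(R)-(T-\tau)J_*(0)-c'.
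\]
This also holds for $\tau\le0$ if the left hand side is read as $0$. Integrate against the probability measure $\ell^{-1}e^{-(T-\tau)/\ell}d\tau$ on $(-\infty,T]$, where $\ell=(1+c)/\kappa$. On the left, $\E[|y(t)|^2]$ gets a weight of at most
\[
1-e^{-(T-t)/\ell}+\frac{c}{\kappa\ell-1}e^{-(T-t)/\ell}=1.
\]
Hence $J_T(u)\ge TJ_*(R)-\ell J_*(0)-c'$.
\fproof

\section{A sufficient condition for optimal information}

In Theorems \ref{suff} and \ref{nec}, $g$ is an arbitrary decaying kernel. For $\lambda>0$ we consider
\begin{equation}
\mathcal L(f)=\|g\star f\|^2+2\lambda\rho(f),\qquad f\in\mathcal S.
\end{equation}
Given a finite signal, we use the notation of Lemma \ref{sig} and put
\[
\Delta(p)=\lambda I-\hat\varepsilon(-p)\tp\hat\varepsilon(p).
\]
Since $\varepsilon$ is decaying, $\Delta$ is holomorphic in a strip around the imaginary axis and tends to $\lambda I$ at infinity there. Our optimality conditions are
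\begin{gather}
\int_0^\infty\varepsilon(s)\tp Le^{As}ds=\lambda M\tp,\label{C1}\\
\Delta(i\omega)\ge0\quad\text{for all }\omega\in\R.\label{C2}
\end{gather}
Condition \eqref{C2} says that the spectrum of the forecast error stays below the level $\lambda$. Conditions of a similar form appear in Kim's study \cite{Kim} of the feedback capacity of Gaussian channels.

\begin{theorem}{[Sufficient condition]}\label{suff}\\
Suppose that a finite signal with function $f=I-\hat\varphi$ satisfies \eqref{C1}. For $f'=I-\hat\varphi'\in\mathcal S$ define, on the imaginary axis,
\[
U=f\tp\overline{f'},\qquad\Xi=2I-U-U^*.
\]
Then $0\le\Xi\le4I$, and
\begin{gather}
\frac1{2\pi}\int\tr\Xi\,d\omega=2\rho(f)+2\rho(f')-2\langle\varphi,\varphi'\rangle,\label{dist}\\
\mathcal L(f')-\mathcal L(f)=\|g\star f'-\varepsilon\|^2+\frac1{2\pi}\int\tr(\Delta\Xi)\,d\omega.\label{ident}
\end{gather}
If \eqref{C2} also holds, then $f$ is the unique minimizer of $\mathcal L$ on $\mathcal S$. In that case, along every minimizing sequence, $g\star f'\to\varepsilon$ in $L^2$ and \eqref{dist} tends to $0$.
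\end{theorem}

\dproof The bounds on $\Xi$ hold because $U$ is a contraction. We have
\[
I-U=\hat\varphi\tp+\overline{\hat\varphi'}-\hat\varphi\tp\overline{\hat\varphi'},
\]
so \eqref{dist} follows from \eqref{spec} and Plancherel's theorem.

Let $\varepsilon'=g\star f'=h\star f'+(g-h)\star f'$. By \eqref{C1},
\[
\langle\varepsilon,h\star f'\rangle=\lambda\tr\Big[M\tp\Big(M-\int_0^\infty e^{At}M\varphi'(t)dt\Big)\Big]=\lambda\big(2\rho(f)-\langle\varphi,\varphi'\rangle\big).
\]
By \eqref{dec},
\[
2\langle\varepsilon,(g-h)\star f'\rangle=\frac1{2\pi}\int\tr\big[\hat\varepsilon^*\hat\varepsilon(U+U^*)\big]d\omega=2\|\varepsilon\|^2-\frac1{2\pi}\int\tr(\hat\varepsilon^*\hat\varepsilon\,\Xi)d\omega.
\]
Insert these in $\|\varepsilon'\|^2-\|\varepsilon\|^2=\|\varepsilon'-\varepsilon\|^2+2\langle\varepsilon,\varepsilon'\rangle-2\|\varepsilon\|^2$, and add $2\lambda(\rho(f')-\rho(f))$. The terms containing $\lambda$ add up to $\lambda$ times \eqref{dist}. This proves \eqref{ident}.

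Under \eqref{C2} both terms on the right of \eqref{ident} are nonnegative, so $f$ is a minimizer. The function $\det\Delta$ has finitely many zeros on the axis, and $\Delta$ is uniformly positive outside any neighbourhood of them. As $\Xi\le4I$, convergence of $\int\tr(\Delta\Xi)$ to $0$ implies convergence of $\int\tr\Xi$ to $0$. Finally, a minimizer $f'$ has $\Xi=0$. Since $U$ is a contraction, this forces $U=I$, that is, $f'=f$.
\fproof

\section{A necessary condition for optimal information}

We now show that the two conditions can always be met. The main point is that the best signal of size at most $N$ has a size bounded independently of $N$.

\begin{theorem}{[Existence and necessary condition]}\label{nec}\\
For every decaying $g$ and every $\lambda>0$, the functional $\mathcal L$ has a minimizer among the functions of finite signals. Every minimizing finite signal satisfies \eqref{C1} and \eqref{C2}.
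\end{theorem}

\dproof Let $|g(s)|\le ce^{-\kappa s}$. Comparison with the empty signal shows that we need only consider signals with
\begin{equation}\label{apriori}
|M|^2=2\rho(f)\le\|g\|^2/\lambda.
\end{equation}

\noindent\emph{Step 1: the minimum over signals of size at most $N$ is attained.}
Take a minimizing sequence $(A_j,M_j)$ of constant size. After an orthogonal change of basis, $\Omega_j=A_j+\frac12M_jM_j\tp$ is block diagonal, with blocks $0$ and $\left(\begin{smallmatrix}0&\omega\\-\omega&0\end{smallmatrix}\right)$, $\omega>0$. Along a subsequence the block pattern is fixed, $M_j$ converges, and each $\omega$ converges or tends to infinity.

Delete the blocks with $\omega\to\infty$ and the corresponding rows of $M_j$, and let $(\Omega,M)$ be the limit of what remains. The functions $\Gamma_j$ of \eqref{cayley} then converge pointwise to $\Gamma=\frac12M\tp(p+\Omega)^{-1}M$ on the right half-plane.

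Restrict to the smallest $\Omega$-invariant subspace containing the columns of $M$. This changes neither $\Gamma$ nor $|M|$, and it makes $A=\Omega-\frac12MM\tp$ stable. Indeed, an eigenvector whose eigenvalue has nonnegative real part would be annihilated by $M\tp$. It would then be an eigenvector of $\Omega$, and so be orthogonal to the whole subspace.

We have obtained a finite signal with $f_j\to f$ pointwise and $\rho(f)\le\liminf\rho(f_j)$. The $\varphi_j$ are uniformly bounded, so they converge to $\varphi$ weak-$*$ in $L^\infty$. By dominated convergence $g\star f_j\to g\star f$ in $L^2$. Thus $f$ is a minimizer.

\medskip\noindent\emph{Step 2: such a minimizer satisfies \eqref{C1}.}
By the reduction preceding \eqref{Dstar}, the triple $(L,A,M)$ minimizes
\[
\|g-Le^{A\,\cdot}M\|^2-2\lambda\tr A
\]
over the open set of all triples of the same size with $A$ stable. We differentiate as in $L^2$ model reduction \cite{Wi}. Put $\eta=g-h$ and $H(s)=\int_0^\infty\eta(s+t)M\tp e^{A\tp t}dt$. The derivatives in $M$ and in $A$ give, respectively,
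\[
\int_0^\infty\eta(s)\tp Le^{As}ds=0,\qquad\int_0^\infty H(s)\tp Le^{As}ds=-\lambda I.
\]
By \eqref{gram} we have $h\star f=0$, so $\varepsilon=\eta\star f=\eta-HM$. This yields \eqref{C1}.

\medskip\noindent\emph{Step 3: signals satisfying \eqref{C1} and \eqref{apriori} have bounded size.}
By \eqref{spec} and \eqref{apriori}, $|\varepsilon(s)|\le c'e^{-\kappa s}$, with $c'$ independent of the signal. Define
\[
\theta(t)=\lambda\psi(t)-\int_0^\infty\varepsilon(s)\tp(\varepsilon*\psi)(s+t)ds,\qquad t\in\R.
\]
For $t<0$ we have $\theta(t)=O(e^{-\kappa|t|})$, because $\varepsilon*\psi$ is bounded and vanishes on the negative axis. For $t\ge0$, multiply \eqref{C1} by $e^{At}$ and use \eqref{Ls}. This gives
\[
\theta(t)=\int_0^\infty\varepsilon(s)\tp L_{s+t}\,ds=O(e^{-\kappa t}).
\]
Consequently
\begin{equation}\label{holo}
\hat\theta(p)=\Delta(p)M\tp(p-A)^{-1}\quad\text{is holomorphic in }|\re p|<\kappa.
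\end{equation}

Let $p_0$ be an eigenvalue of $A$ in this strip, with generalized eigenspace $E_0$. Let $\mathcal O$ be the ring of holomorphic germs at $p_0$. By \eqref{holo}, $z\mapsto M\tp(p-A)^{-1}z$ defines a linear map from $E_0$ to $\Delta^{-1}\mathcal O^m/\mathcal O^m$.

This map is injective. Indeed, for $z\in E_0$ the function $M\tp(p-A)^{-1}z$ equals its principal part at $p_0$. If that vanishes, then $M\tp e^{As}z=0$ for all $s$, and $z=0$ by \eqref{gram}. By the Smith normal form, the dimension of $\Delta^{-1}\mathcal O^m/\mathcal O^m$ is the order of the zero of $\det\Delta$ at $p_0$. Hence, counting multiplicities, $A$ has no more eigenvalues in $|\re p|\le\kappa/2$ than $\det\Delta$ has zeros there.

The number of these zeros is bounded over all signals satisfying \eqref{apriori}. To see this, note that the functions $\varepsilon-g$ are equicontinuous, since $g\in L^1$ and the $\varphi$ are uniformly bounded. So every sequence of kernels $\varepsilon$ has a subsequence converging in $L^1(e^{3\kappa s/4}ds)$. Along it, $\det\Delta$ converges uniformly on $|\re p|\le3\kappa/4$. The limit tends to $\lambda^m\ne0$ at infinity, by the Riemann--Lebesgue lemma. Thus the zeros stay in a fixed rectangle, and their number stays bounded by Hurwitz's theorem.

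Finally, $A$ has at most $2\rho(f)/\kappa$ eigenvalues with real part below $-\kappa/2$, since $-\tr A=\rho(f)$. This completes Step 3.

By Steps 1--3, the minimum over sizes at most $N$ is constant for large $N$. So there is a minimizer among all finite signals, and every such minimizer satisfies \eqref{C1}.

\medskip\noindent\emph{Step 4: a minimizer among all finite signals satisfies \eqref{C2}.}
We add a weak signal at a frequency $\omega_0>0$. Let $M_0\ne0$ be a real $2\times m$ matrix. For $\tau>0$ put
\[
\Omega_0=\begin{pmatrix}0&\omega_0\\-\omega_0&0\end{pmatrix},\qquad M_\tau=\sqrt\tau M_0,\qquad A_\tau=\Omega_0-\tfrac12M_\tau M_\tau\tp.
\]
This is a finite signal. Let $f_\tau=I-\hat\varphi_\tau$ be its function, and apply \eqref{ident} to $f'=ff_\tau$. The left hand side is nonnegative by Lemma \ref{sig}. Since $|\varphi_\tau|=O(\tau)$, the first term on the right is $\|\varepsilon\star f_\tau-\varepsilon\|^2=O(\tau^2)$.

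We have $U=\overline{f_\tau}$, so $\Xi\,d\omega/2\pi$ is the conjugate of the spectral measure \eqref{spec} of $\varphi_\tau$. As $\tau\to0$, $\varphi_\tau(t)/\tau\to M_0\tp e^{-\Omega_0t}M_0$. By L\'evy's continuity theorem,
\[
\frac{\Xi\,d\omega}{2\pi\tau}\to zz^*\delta_{\omega_0}+\bar z\bar z^*\delta_{-\omega_0}\quad\text{weakly}.
\]
Here $z$ is $M_0\tp$ times a unit eigenvector of $\Omega_0$, so it can be any nonzero vector of $\mathbb C^m$. Dividing \eqref{ident} by $\tau$ and passing to the limit gives $2z^*\Delta(i\omega_0)z\ge0$. By symmetry and continuity, \eqref{C2} holds at all frequencies.
\fproof

\subsection{Proof of Theorem \ref{main}}

\noindent\emph{Part 1.} Let $R>0$ and $D_*(R)>0$. As $D_*$ is convex and tends to $0$, it has a subgradient $-2\lambda<0$ at $R$. For this $\lambda$,
\[
\inf_{\mathcal S}\mathcal L=D_*(R)+2\lambda R.
\]
By Theorems \ref{nec} and \ref{suff}, this infimum is attained at exactly one $f$, which is the function of a finite signal $(A,M)$.

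A minimizing sequence for $D_*(R)$ is also minimizing for $\mathcal L$. So Theorem \ref{suff} gives $\|g\star f\|^2=D_*(R)$, and then $\rho(f)=R$. Hence $D(R)=D_*(R)$. This equality is trivial at $R=0$. It extends to the zeros of $D_*$, because $D_*$ is continuous and $D$ is nonincreasing. Thus
\begin{equation}\label{equal}
D=D_*\quad\text{for every decaying kernel }g.
\end{equation}
Now \eqref{value} follows from Theorem \ref{bounds}.

\medskip\noindent\emph{Part 2.} The signal just found attains \eqref{D}. Any triple attaining \eqref{D} reduces to a finite signal whose function minimizes $\mathcal L$, and so equals $f$. By \eqref{dec}, $f$ determines $Le^{As}M$. The claims about $Z$ follow from \eqref{PhiZ} and \eqref{ach}.

For the discrete message, round the coordinates down to get $Z'=\lfloor e^{-AT}Z\rfloor$. Knowing $Z'$, the insider can compute
\[
x'(t)=e^{A(T-t)}Z'-e^{-At}Z(t),\qquad|x'(t)-x(t)|\le\sqrt N\,|e^{A(T-t)}|.
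\]
So the forecast $Lx'$ adds only $O(1)$ to the bound on the cost.

The covariance $\Sigma$ of $e^{-AT}Z$ satisfies $\Sigma\ge I$ and $\frac12\log\det\Sigma=RT$. The entropy of $Z'$ is the differential entropy of $Z'$ plus an independent uniform vector in $[0,1)^N$. That sum has a second moment matrix of at most $2\Sigma+2NI\le(2+2N)\Sigma$. The Gaussian bound on differential entropy now gives $RT+O(1)$.

\medskip\noindent\emph{Part 3.} Consider the last integral in \eqref{sandwich} as a function of $\tau$. Its integral over $[0,T]$ is at most $J_T(u^T)/\kappa=O(T)$. So it is $O(\sqrt T)$ at some $\tau\in[T-\sqrt T,T]$.

Let $f_T=I-\hat\varphi_T$ be the function that Lemma \ref{cov} attaches to $\mathbb H^T$ on $[0,\tau]$. Then $\rho(f_T)\le R+o(1)$, and Lemmas \ref{red} and \ref{low} give $\|g\star f_T\|^2\le D(R)+o(1)$. So $f_T$ is minimizing for $\mathcal L$. By Theorem \ref{suff},
\begin{equation}\label{conv}
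\rho(f_T)\to R,\qquad2R+2\rho(f_T)-2\langle\varphi,\varphi_T\rangle\to0.
\end{equation}
Put $x^\tau(t)=\int_t^\tau e^{A(s-t)}M\,dB(s)$, so that $\E[\int_0^\tau|x-x^\tau|^2dt]=O(1)$. By \eqref{drift} and \eqref{phiH},
\[
\E\Big[\int_0^\tau\Phi^T(t)\cdot M\tp x^\tau(t)\,dt\Big]=\tau\langle\varphi,\varphi_T\rangle.
\]
Since $\Phi=M\tp x$, the second limit in \eqref{conv} gives $\E[\int_0^\tau|\Phi^T-\Phi|^2dt]=o(T)$. The first limit and the budget give $\E[\int_\tau^T|\Phi^T|^2dt]=o(T)$, and the same holds for $\Phi$.

\medskip\noindent\emph{Part 4.} The first assertion follows from \eqref{equal}. If $\hat g$ is rational, then $g$ itself has the form $Le^{As}M$ with $A$ stable, and $D(-\tr A)=0$.

Conversely, let $D(R)=0$. Take a weak-$*$ limit $\varphi\in L^\infty(\R_+)$ along a minimizing sequence. The bounded function
\[
\eta(s)=g(s)-\int_0^\infty g(s+t)\varphi(t)dt,\qquad s\in\R,
\]
then vanishes almost everywhere on $\R_+$. For $-\kappa<\re p<0$ we have $\hat\eta(p)=\hat g(p)(I-\hat\varphi(-p))$. Both $\hat\eta(p)$ and $\hat\varphi(-p)$ are holomorphic for $\re p<0$, and they tend to $0$ as $|p|\to\infty$ with $\re p\le-\kappa/2$. Hence $\hat g$ extends meromorphically to $\mathbb C$ and tends to $0$ at infinity. It is therefore rational.
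\fproof

\begin{remark}
For the empty signal, \eqref{C1} is void and $\varepsilon=g$. So no information is worth buying at the price $2\lambda$ per nat if and only if $\hat g^*\hat g\le\lambda I$ on the imaginary axis. In other words, $-D'(0+)$ is twice the squared $H^\infty$ norm of $\hat g$.
\end{remark}

\section{Optimal inside information for harvesting}

In this section $d=m=1$. We first evaluate $D$ for small and for large budgets.

\subsection{Small and large budgets}

\begin{proposition}\label{one}
Let $g\ge0$ be decaying and log-concave on $\R_+$, with $g(0)>0$. Let $R>0$ satisfy $2R\hat g(R)\le g(0)$. Then the single number $\int_0^\infty e^{-Rs}dB(s)$ is an optimal signal, and
\[
D(R)=\|g\|^2-2R\,\hat g(R)^2.
\]
\end{proposition}

\dproof Take $A=-R$ and $M=\sqrt{2R}$. Then $L=M\hat g(R)$, $\|\varepsilon\|^2=\|g\|^2-L^2$, and
\[
\varepsilon(s)=g(s)-2R\int_0^\infty e^{-Rt}g(s+t)dt.
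\]
Log-concavity gives $g(s+t)g(0)\le g(s)g(t)$, so $\varepsilon\ge0$. We may assume that $\varepsilon\ne0$. Then \eqref{C1} holds with $\lambda=\hat g(R)\hat\varepsilon(R)>0$. Since $L_s\ge0$, \eqref{Ls} gives $\int_0^\infty e^{Rs}\varepsilon(s)ds\le\hat g(R)$. By the Cauchy--Schwarz inequality,
\[
|\hat\varepsilon(i\omega)|^2\le\hat\varepsilon(0)^2\le\hat\varepsilon(R)\hat g(R)=\lambda.
\]
So \eqref{C2} holds, and Theorem \ref{suff} applies.
\fproof

\begin{proposition}\label{high}
Let $g$ be decaying. Suppose that its distributional derivative of some order $j\ge1$ on $(0,\infty)$ is $c_0\delta_r$ plus an $L^2$ function, where $r>0$ and $c_0\ne0$. Then
\[
D(R)\sim\frac{2c_0^2}{2j-1}\Big(\frac j\pi\Big)^{2j}R^{1-2j}\qquad\text{as }R\to\infty.
\]
\end{proposition}

\dproof Extend $g$ to a decaying function $G$ on $\R$ with $G^{(j)}=c_0\delta_r+G_1$, $G_1\in L^2$. For $f\in\mathcal S$, the function $\tilde\varepsilon$ with Fourier transform $\hat G\bar f$ agrees with $g\star f$ on $\R_+$. Put
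\[
\omega_1=\frac\pi j,\qquad F(\omega)=\min\Big(1,\Big|\frac\omega{\omega_1}\Big|^j\Big),\qquad f_1(p)=\exp\Big(\frac1\pi\int\frac{\log F(\omega)}{p-i\omega}d\omega\Big).
\]
Then $f_1\in\mathcal S$, $|f_1(i\omega)|=F(\omega)$, and
\[
\rho(f_1)=-\frac1{2\pi}\int\log F\,d\omega=1,\qquad\gamma_j:=\frac1{2\pi}\int\frac{F^2}{\omega^{2j}}d\omega=\frac2{2j-1}\Big(\frac j\pi\Big)^{2j}.
\]
The function $f(p)=f_1(p/R)$ has rate $R$, and Plancherel's theorem gives
\[
\|\tilde\varepsilon\|\le|c_0|(\gamma_jR^{1-2j})^{1/2}+(\omega_1R)^{-j}\|G_1\|.
\]
By \eqref{equal} this proves the upper bound.

For the lower bound, take $R\to\infty$ and $f_R\in\mathcal S$ with $\rho(f_R)\le R$, such that $R^{2j-1}\|g\star f_R\|^2$ has a finite limit $\ell$. Let $\tilde\varepsilon_R$ correspond to $f_R$, and put $E_R(t)=R^{j-1}\tilde\varepsilon_R(r+t/R)$. Then $\int_{-Rr}^\infty E_R^2dt\to\ell$, and $E_R^{(j)}$ has the Fourier transform
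\[
\big(c_0+e^{iR\omega r}\hat G_1(iR\omega)\big)\,\overline{f_R(iR\omega)}.
\]
The term containing $\hat G_1$ tends to $0$ in $L^2$.

Along a subsequence, $E_R\mathbf 1_{(-Rr,\infty)}$ converges weakly in $L^2$ to some $E$. We may also assume that $f_R(R\,\cdot)$ converges to a holomorphic $f$ with $|f|\le1$, locally uniformly in the half-plane and weak-$*$ on the axis. Testing against smooth functions of compact support shows that $E^{(j)}$ has the transform $c_0\bar f$. Hence
\[
\ell\ge\|E\|^2=\frac{c_0^2}{2\pi}\int\frac{|f(i\omega)|^2}{\omega^{2j}}d\omega.
\]
By \eqref{spec}, $|1-f(x)|\le2/x$ for $x>0$. Multiply the Poisson--Jensen inequality for $\log|f(x)|$ by $x$ and let $x\to\infty$. This gives $-\frac1{2\pi}\int\log|f(i\omega)|d\omega\le1$. Finally, for each $\omega\ne0$ the expression $z^2\omega^{-2j}-2\omega_1^{-2j}\log z$ is minimized over $0<z\le1$ at $z=F(\omega)$. Integrating this comparison gives $\ell\ge c_0^2\gamma_j$.
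\fproof

\subsection{Delay in the births}

We take the population dynamics of \cite[Section 6]{DO},
\begin{equation}\label{pop}
dX(t)=\big(-\alpha X(t)+\beta X(t-r)-u(t)\big)dt+\sigma dB(t).
\end{equation}
We read $X$ and $u$ as the deviations of the population and of the harvest from their targets, and use the running cost $qX^2+u^2$. We assume $q,\sigma,r>0$ and $0<\beta<\alpha$, so the uncontrolled system is stable.

Let $\chi(p)=p+\alpha-\beta e^{-pr}$. Then $\hat P=(-\sqrt q/\chi,1)\tp$, $\hat Q=(\sqrt q\sigma/\chi,0)\tp$ and $|\hat w|^2=1+q/|\chi|^2$. Let $\gamma$ be the even function with Fourier transform $1/(|\chi|^2+q)$. From \eqref{gdef} we get $\hat k=-q\sigma\hat w\hat\gamma$, and so
\[
g(s)=-q\sigma\int_{[0,\infty)}\gamma(s+t)\,w(dt),\qquad J_\infty=q\sigma^2\gamma(0).
\]
Since $|\chi(i\omega)|^2=\omega^2+2\beta\omega\sin\omega r+O(1)$, we have
\[
(i\omega)^3\Big(\hat\gamma(i\omega)-\frac1{1+\omega^2}\Big)=\beta(e^{i\omega r}-e^{-i\omega r})+O\Big(\frac1{1+|\omega|}\Big).
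\]
Thus on $(0,\infty)$, $\gamma'''$ is $-\beta\delta_r$ plus an $L^2$ function. As $w-\delta_0$ is decaying, $g'''$ is $q\sigma\beta\delta_r$ plus an $L^2$ function. Proposition \ref{high} with $j=3$ gives the following result.

\begin{theorem}
For the model \eqref{pop} with $0<\beta<\alpha$ and any delay $r>0$,
\[
D(R)\sim\frac25\Big(\frac3\pi\Big)^6\frac{q^2\sigma^2\beta^2}{R^5}\qquad\text{as }R\to\infty.
\]
In particular no finite rate achieves $J_\infty$, and parts 2 and 3 of Theorem \ref{main} apply to every $R>0$.
\end{theorem}

\subsection{Delay in the control}

Now suppose that a reduction $u$ of the harvest takes effect after a time $r$:
\begin{equation}\label{inp}
dX(t)=\big(-aX(t)+u(t-r)\big)dt+\sigma dB(t).
\end{equation}
The running cost is again $qX^2+u^2$, with $q,\sigma>0$. We allow every $a\in\R$, so the population may be unstable. Put $b=\sqrt{a^2+q}$. We use the predictor feedback (see \cite{MO})
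\[
u(t)=-(b-a)\Big(e^{-ar}X(t)+\int_0^re^{-as}u(t-s)ds\Big)+u'(t).
\]
It stabilizes the system, and
\[
\hat P=\frac1{p+b}\binom{\sqrt q\,e^{-pr}}{p+a},\qquad\hat Q=\frac\sigma{p+a}\left[\binom{\sqrt q}0-(b-a)e^{-ar}\hat P\right].
\]
The singularity at $p=-a$ is removable. Since $\hat P^*\hat P=1$, we have $w=\delta_0$, and \eqref{gdef} gives
\begin{equation}\label{ginp}
J_\infty=\frac{q\sigma^2}{2b},\qquad g(s)=\sigma(b-a)\begin{cases}e^{-a(r-s)},&0\le s\le r,\\e^{-b(s-r)},&s\ge r.\end{cases}
\end{equation}
Write $D_r$ for the function $D$ at delay $r$. Let $R^*(r)$ be the least $R$ with $D_r(R)\le D_0(0)$. This is the least rate at which an insider with delay $r$ does as well as an ordinary controller with no delay.

\begin{theorem}
For the model \eqref{inp} the following hold.
\begin{enumerate}
\item If $r=0$, then $D_0(R)=\frac{\sigma^2(b-a)^2}{2b}\big(\frac{b-R}{b+R}\big)^2$ for $R\le b$, and $D_0(R)=0$ for $R\ge b$.
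\item If $r>0$, then $D_r(R)=\|g\|^2-2R\hat g(R)^2$ whenever $2R\hat g(R)\le g(0)$, and
\[
D_r(R)\sim\frac{32}{3\pi^4}\,\frac{q^2\sigma^2}{R^3}\qquad\text{as }R\to\infty.
\]
\item $R^*(r)\sim b^2r/2$ as $r\to0$, and $R^*(r)\le b$ for every $r$.
\end{enumerate}
\end{theorem}

\dproof The kernel \eqref{ginp} is log-concave because $a>-b$. For $r>0$ its derivative jumps by $-q\sigma$ at $r$. So parts 1 and 2 follow from Propositions \ref{one} and \ref{high}.

For small $r$, Proposition \ref{one} applies to all $R\le b/2$. In that range, $D_r(R)\le D_0(0)$ reads
\[
2R\,\hat g(R)^2\ge\sigma^2(b-a)^2\int_0^re^{-2as}ds.
\]
As $r\to0$, $\hat g(R)\to\sigma(b-a)/(b+R)$ uniformly. This gives $R^*(r)\sim b^2r/2$.

For the last claim put $b_1=a+2b>|a|$ and $f(p)=(p+a)/(p+b_1)$. This function lies in $\mathcal S$, has rate $b$, and has $\varphi(t)=2be^{-b_1t}$. From \eqref{star},
\[
(g\star f)(s)=\sigma(b-a)\frac{a+b}{b+b_1}\begin{cases}e^{-b_1(r-s)},&0\le s\le r,\\e^{-b(s-r)},&s\ge r.\end{cases}
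\]
Since $0<a+b<b_1$, \eqref{equal} gives
\[
D_r(b)\le\frac{\sigma^2(b-a)^2}{2b}\cdot\frac{(a+b)^2}{b_1(b+b_1)}<D_0(0).
\]
\fproof

When $a<0$, the cost of the delay to an ordinary controller grows like $e^{2|a|r}$. The fixed rate $b$ makes up for all of it.

\section{Forecasting a price across a delay}

Finally, let $B$ be a scalar Brownian price. A trader sees its past and wants to forecast it a time $r>0$ ahead. She may be sent a message in advance. This is the continuous time form of source coding with delayed feed-forward \cite{VP}.

For $t\le T-r$, the unknown increment $B(t+r)-B(t)$ equals $Y^T(t)$ for the kernel $g=\mathbf 1_{[0,r]}$. By Lemma \ref{low}, \eqref{ach} and \eqref{equal}, the least integrated squared error is $TD(R)+O(1)$. The condition of Proposition \ref{one} is $2(1-e^{-Rr})\le1$, and Proposition \ref{high} applies with $j=1$. We have proved:

\begin{theorem}
The infimum of $\E[\int_0^{T-r}|B(t+r)-V(t)|^2dt]$, over all inside filtrations with $I_T(\mathbb H)\le RT$ and all $\mathbb H$-progressive $V$, is $TD(R)+O(1)$, where $D$ is given by \eqref{D} with $g=\mathbf 1_{[0,r]}$. If $0<Rr\le\log2$, that is, with at most one bit per delay period, then
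\[
D(R)=r-\frac2R\big(1-e^{-Rr}\big)^2,
\]
and the single number $\int_0^\infty e^{-Rs}dB(s)$ is an optimal signal. As $R\to\infty$, $D(R)\sim2/(\pi^2R)$.
\end{theorem}

The last expression is Berger's distortion-rate function of Brownian motion \cite{Be}, which applies to a receiver who sees only the message. So at high rates the delayed observations of the price do not reduce the error to leading order.

\begin{thebibliography}{99}

\bibitem{AW} L. Alili and C.-T. Wu: M\"untz linear transforms of Brownian motion. Electron. J. Probab. 19 (2014).

\bibitem{AIS} J. Amendinger, P. Imkeller and M. Schweizer: Additional logarithmic utility of an insider. Stochastic Process. Appl. 75 (1998), 263--286.

\bibitem{ADI} S. Ankirchner, S. Dereich and P. Imkeller: The Shannon information of filtrations and the additional logarithmic utility of insiders. Ann. Probab. 34 (2006), 743--778.

\bibitem{Be} T. Berger: Information rates of Wiener processes. IEEE Trans. Inform. Theory 16 (1970), 134--139.

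\bibitem{CJ} R. Chahrour and K. Jurado: Optimal foresight. J. Monetary Economics 118 (2021), 245--259.

\bibitem{DO} O. Draouil and B. {\O}ksendal: A white noise approach to optimal insider control of systems with delay. arXiv:1610.07311.

\bibitem{Fo} H. F\"ollmer: Time reversal on Wiener space. In: Stochastic Processes -- Mathematics and Physics. Lecture Notes in Math. 1158, Springer 1986, 119--129.

\bibitem{GK} I. C. Gohberg and M. G. Krein: Systems of integral equations on a half line with kernels depending on the difference of arguments. Amer. Math. Soc. Transl. (2) 14 (1960), 217--287.

\bibitem{Ja} J. Jacod: Grossissement initial, hypoth\`ese (H$'$) et th\'eor\`eme de Girsanov. In: Lecture Notes in Math. 1118, Springer 1985, 15--35.

\bibitem{Kim} Y.-H. Kim: Feedback capacity of stationary Gaussian channels. IEEE Trans. Inform. Theory 56 (2010), 57--85.

\bibitem{KH} V. Kostina and B. Hassibi: Rate-cost tradeoffs in control. IEEE Trans. Automat. Control 64 (2019), 4525--4540.

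\bibitem{MO} A. Z. Manitius and A. W. Olbrot: Finite spectrum assignment problem for systems with delays. IEEE Trans. Automat. Control 24 (1979), 541--552.

\bibitem{Pr} S. S. Pradhan: On the role of feedforward in Gaussian sources: point-to-point source coding and multiple description source coding. IEEE Trans. Inform. Theory 53 (2007), 331--349.

\bibitem{SK} J. P. M. Schalkwijk and T. Kailath: A coding scheme for additive noise channels with feedback I. IEEE Trans. Inform. Theory 12 (1966), 172--182.

\bibitem{TEM} T. Tanaka, P. Mohajerin Esfahani and S. K. Mitter: LQG control with minimum directed information: semidefinite programming approach. IEEE Trans. Automat. Control 63 (2018), 37--52.

\bibitem{VP} R. Venkataramanan and S. S. Pradhan: Source coding with feed-forward: rate-distortion theorems and error exponents for a general source. IEEE Trans. Inform. Theory 53 (2007), 2154--2179.

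\bibitem{WM} T. Weissman and N. Merhav: On competitive prediction and its relation to rate-distortion theory. IEEE Trans. Inform. Theory 49 (2003), 3185--3194.

\bibitem{Wi} D. A. Wilson: Optimum solution of model-reduction problem. Proc. IEE 117 (1970), 1161--1165.

\bibitem{YS} Y. Ye and J. Shi: Stochastic optimal control problem under inside information. arXiv:2609.02164.

\end{thebibliography}
\end{document}
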